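# Which Privacy Technologies Can Backfire in Equilibrium?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cummings, Ligett, Pai and Roth exhibited a market in which adding noise to the record of a consumer's purchase lets an advertiser learn more about her in equilibrium. We determine exactly which changes of privacy technology can have this effect. We study finite two-period markets with fixed prices. We allow any finite technology, including those that show the consumer some of their randomness before she acts.

Call a change *safe* if there is no market in which every equilibrium after the change reveals more than every equilibrium before it. We prove that a change is safe if and only if it is a *thinning*, a condition that can be checked in polynomial time. A thinning of an ordinary channel mimics running that channel with some probability and telling the consumer in advance whether it is on.

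It follows that no post-processing of a channel is safe unless it erases everything or nothing. It also follows that no technology can safely lower a channel's differential privacy parameter $\epsilon$ to a smaller positive value. For any two inequivalent channels, there is even a market in which the first leaks almost nothing and the second leaks almost its full capacity.

## 1 Introduction

A regulator who is worried about targeted advertising has a technical remedy at hand. She can require that records of consumer behavior pass through a privacy mechanism before an advertiser sees them. The case for doing so rests on the data processing inequality: adding noise to a signal cannot make it more informative.

That inequality holds behavior fixed. Cummings, Ligett, Pai and Roth (2016), henceforth CLPR, showed that its conclusion can fail once behavior responds. In their market a closely watched consumer disguises herself by buying a good she does not want. Noise weakens her reason to do so, and the advertiser can end up better informed.

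Their result concerns one mechanism, randomized response, and leaves open what the regulator should use instead. Perhaps another kind of noise is immune. Perhaps the trouble arises only because the consumer acts before she knows how the mechanism's coin will land. The general question is this: *which changes of privacy technology can be made, without knowing the market, with an assurance that they will not backfire?*

We answer it for finite technologies and finite two-period markets with fixed prices. A technology may first show the consumer a random *notice*. She then acts, and the advertiser sees a signal that depends on the notice and the action. A technology with no notice is a *channel*. A change *backfires* in a market if every equilibrium after the change beats every equilibrium before it, both in the mutual information between the consumer's type and the signal and in the advertiser's payoff. It is *safe* if it backfires in no market.

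One change is evidently safe. Toss a public coin, and either keep the old technology or tell the consumer that nothing will be recorded. We call this *announced sampling*. Our results say that there is essentially no other.

1. **The characterization** (Theorem 1). The notices of any two technologies fall into classes, computable in polynomial time. A change is safe if and only if it makes no class more likely, apart from classes in which the consumer's action has no influence. Every other change backfires in a market where all consumers value the ads alike and equilibrium consumer behavior is unique.

2. **Differential privacy** (Theorem 2). Every safe replacement for a channel multiplies its whole privacy profile $\delta(\epsilon)$ by a constant. Thus $\delta$ can be lowered safely, but the pure parameter $\epsilon$ cannot, except to zero.

3. **The size of the reversal** (Theorems 3 and 4). Of two inequivalent channels, either can leak almost its capacity in a market where the other leaks almost nothing. For any finite list of technologies we also find, up to closure, all the ways the advertiser's gain can vary along the list when equilibrium consumer behavior is unique.

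4. **Consumers who only want to hide** (Theorem 5). Every post-processing of a channel that erases some but not all information raises the advertiser's payoff in a market with at most three types and four ads, where the consumer loses from an ad exactly what the advertiser earns from it.

The markets we construct are tailored to the technologies being compared, and those behind Theorems 1–4 may have many types and ads. The results therefore delimit what can be promised without knowledge of the market. They do not say how often reversals occur in practice.

### 1.1 Related Literature

CLPR is the closest work. It belongs to a literature on consumers who anticipate the use of their purchase histories; see Taylor (2004) and Bonatti and Cisternas (2020).

That noise can help a receiver is an old observation. It motivates randomized response (Warner, 1965) and appears in cheap talk in Myerson (1991) and Blume, Board and Kawamura (2007). Rick (2013), Whitmeyer (2019) and Ball (2025) design garblings for given signaling games. Bertschinger et al. (2014) show that a generic game admits some local perturbation along which information has negative value. These papers fix the game and look for a channel. We fix two technologies and quantify over games. Lazear (2006) studies whether to announce monitoring when the goal is deterrence.

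Our question is modeled on the comparison of experiments by Blackwell (1951, 1953). Extensions to games by Gossner (2000), Pęski (2008), Lehrer, Rosenberg and Shmaya (2013) and Bergemann and Morris (2016) compare signals about an exogenous state. Kandori (1992) compares signals about actions by the payoffs they support in repeated games. We compare signals about an action by what they reveal about the type who chose it. To our knowledge this order has not been characterized before.

Two of our tools are borrowed. The classes are computed by a signed, vector-valued form of color refinement; see Ramana, Scheinerman and Ullman (1994). The idea of separating the cells of an iterated partition with a layered game comes from Abreu and Matsushima (1992); see also Bergemann and Morris (2009), and Dekel, Fudenberg and Morris (2006) for the use of quadratic scores. Those constructions give the players rich message spaces. Here the consumer's action set is fixed and may be a single bit, the advertiser sees it only through the technology, and his payoff cannot depend on it. Lemmas 3 and 4 overcome these restrictions.

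## 2 Model and Preliminaries

Fix a finite set $A$ of actions, such as purchase decisions, with $|A|\ge2$.

**Definition 1.** A *technology* $M$ consists of a finite set $S$ of notices, a full-support distribution $\rho$ on $S$, a finite set $Y$ of signals, and probabilities $K(y\mid s,a)$. Signals that can never occur are deleted. A *channel* is a technology with one notice. The *average channel* of $M$ is $\bar M(y\mid a)=\sum_s\rho(s)K(y\mid s,a)$.

A *garbling* of a channel is a randomized post-processing of its output. Two channels are *equivalent* if each is a garbling of the other. A channel is *silent* if its output distribution does not depend on its input.

**Definition 2** (Dwork et al., 2006; Balle, Barthe and Gaboardi, 2018). The *privacy profile* of $M$ is
$$\delta_M(\epsilon)=\max_{a,a'}\sum_y\big(\bar M(y\mid a)-e^\epsilon \bar M(y\mid a')\big)^+,\qquad \epsilon\ge0 .$$
The technology is $(\epsilon,\delta)$-differentially private if $\delta_M(\epsilon)\le\delta$. We write $\epsilon(M)=\inf\{\epsilon:\delta_M(\epsilon)=0\}\in[0,\infty]$.

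A *market* has a finite set $T$ of types with full-support prior $\pi$ and a finite set $X$ of ads. Each type has a finitely supported distribution of values $v\in\mathbb R^A$. There are payoff functions $u,r:T\times X\to\mathbb R$. Play proceeds as follows.

1. In period 1 the consumer learns $(t,v)$ and an independent notice $s\sim\rho$. She chooses $a\in A$.
2. In period 2 the advertiser sees $y\sim K(\cdot\mid s,a)$ and chooses $x\in X$. He receives $r(t,x)$, and she receives $v_a+u(t,x)$.

The market has *common ad preferences* if $u$ does not depend on $t$, as in CLPR. Unlike CLPR, we allow more than two types and ads, and we hold prices fixed and absorb them into $v$.

Equilibrium means Bayes–Nash equilibrium in mixed strategies. An equilibrium induces an *experiment*, the map $t\mapsto\Pr[\,\cdot\mid t]$ from types to signal distributions. We measure it in two ways. The *leakage* $I$ is the mutual information between $t$ and $y$. The advertiser's *gain* is
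$$V=\sum_y\max_x\sum_t\pi(t)\Pr[y\mid t]\,r(t,x)-\max_x\sum_t\pi(t)\,r(t,x).$$
Garbling the experiment increases neither quantity.

**Definition 3.** Replacing $M$ by $N$ *backfires* in a market if every equilibrium under $N$ has strictly larger $I$ and $V$ than every equilibrium under $M$. The replacement is *safe* if it backfires in no market.

This is a weak notion of safety, so our impossibility results also apply to stronger ones. A market is *determinate* for a list of technologies if, under each of them, all equilibria share the same consumer strategy. In that case $I$ and $V$ are unique.

The *announced $\lambda$-sample* of $M$ runs $M$ with probability $\lambda$. Otherwise it shows a new notice "off" and emits a new signal $\bot$. For $\lambda>0$, its equilibria are those of $M$, completed by myopic play after "off" and a prior-optimal ad after $\bot$. It therefore multiplies $I$ and $V$ by $\lambda$, equilibrium by equilibrium, and is safe.

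## 3 Equilibrium Analysis

### 3.1 The Two Periods

Let $Z=\{z\in\mathbb R^A:\sum_a z_a=0\}$, and let $e_a$ be the unit vector at $a$. Write
$$K^0(y\mid s)=\frac1{|A|}\sum_aK(y\mid s,a),\qquad m(y)=\sum_s\rho(s)K^0(y\mid s)>0 .$$
Define the *influence* $F(s,y)\in Z$ and the *evidence* $G(s,y)\in Z$ by
$$F_a(s,y)=K(y\mid s,a)-K^0(y\mid s),\qquad G(s,y)=\frac{\rho(s)}{m(y)}F(s,y).$$

Evidence governs period 2. Let $\sigma_t(s)\in\Delta(A)$ be the behavior of type $t$ at notice $s$, averaged over her values. Then
$$\Pr[y\mid t]=m(y)\Big(1+\sum_s\sigma_t(s)\cdot G(s,y)\Big).\tag{1}$$

Influence governs period 1. If the advertiser plays $\tau(y)\in\Delta(X)$, then up to a term independent of $a$, the consumer's payoff from $a$ is
$$v_a+\sum_yF_a(s,y)\,u(t,\tau(y)).\tag{2}$$

### 3.2 Classes and the Main Theorem

Fix a list of technologies $M_1,\dots,M_n$. From now on $S$ and $Y$ are the disjoint unions of their notice sets $S_i$ and signal sets $Y_i$. Set $F(s,y)=G(s,y)=0$ when $s$ and $y$ belong to different technologies. For $C\subseteq S$ and $D\subseteq Y$, write $\rho_i(C)=\rho(C\cap S_i)$ and $m_i(D)=m(D\cap Y_i)$.

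We alternately partition signals and notices, starting from $\mathcal P_0=\{S\}$.

- $\mathcal Q_k$ partitions $Y$ into the level sets of $\phi_k(y)=\big(\sum_{s\in C}G(s,y)\big)_{C\in\mathcal P_k}$.
- $\mathcal P_{k+1}$ partitions $S$ into the level sets of $\psi_k(s)=\big(\sum_{y\in D}F(s,y)\big)_{D\in\mathcal Q_k}$.

If $\mathcal P_{k+1}$ refines $\mathcal P_k$, then $\mathcal Q_{k+1}$ refines $\mathcal Q_k$, and so $\mathcal P_{k+2}$ refines $\mathcal P_{k+1}$. Hence $\mathcal P_{L+1}=\mathcal P_L$ for some $L<|S|$. We call the cells of $\mathcal P_L$ and $\mathcal Q_L$ *classes*. For classes $C$ and $D$, the vectors
$$F(C,D)=\sum_{y\in D}F(s,y)\quad(s\in C),\qquad G(C,D)=\sum_{s\in C}G(s,y)\quad(y\in D)$$
do not depend on the representative chosen. Say that $C$ and $D$ are *linked* if $F(C,D)\ne0$. A class is *active* if it is linked to some class.

**Lemma 1.** *For all classes $C,D$ and all $i$,*
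$$\rho_i(C)F(C,D)=m_i(D)G(C,D).\tag{3}$$
*Consequently $G(C,D)$ is a positive multiple of $F(C,D)$. If $C$ and $D$ are linked, then $m_i(D)=w(C,D)\rho_i(C)$ for a constant $w(C,D)>0$ independent of $i$.*

*Proof.* Sum the identity $\rho(s)F(s,y)=m(y)G(s,y)$ over $s\in C\cap S_i$ and $y\in D\cap Y_i$ to obtain (3). Summing (3) over $i$ gives $F(C,D)=w(C,D)G(C,D)$, where $w(C,D)=\sum_im_i(D)/\sum_i\rho_i(C)$. Substituting this in (3) gives the last claim. ∎

**Definition 4.** $N$ is a *thinning* of $M$ if, for the list $(M,N)$, we have $\rho_N(C)\le\rho_M(C)$ for every active notice class $C$.

The partitions require at most $|S|$ rounds of adding and comparing entries of $F$ and $G$. For rational inputs, thinning can therefore be tested in polynomial time.

**Theorem 1.** *Replacing $M$ by $N$ is safe if and only if $N$ is a thinning of $M$. More precisely:*

*(a) If $N$ is a thinning of $M$, then every market has an equilibrium under $N$ whose experiment is a garbling of that of an equilibrium under $M$. If $M$ is a channel, the equilibrium under $M$ can be chosen arbitrarily.*

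*(b) Otherwise the replacement backfires in a determinate market with common ad preferences.*

### 3.3 Thinnings Are Safe

Suppose that each $\sigma_t$ is constant on notice classes. By (1), for $y\in D$,
$$\Pr[y\mid t]=m(y)\,\ell_t(D),\qquad \ell_t(D)=1+\sum_C\sigma_t(C)\cdot G(C,D).\tag{4}$$
The numbers $\ell_t(D)$ are the same for all technologies in the list, and they equal $1$ when $D$ is inactive.

The *reduced experiment* under $M_i$ reports each active class $D$ with probability $m_i(D)\ell_t(D)$, and otherwise reports $\bot$. It is equivalent to the original experiment, because the distribution of $y$ given the report does not depend on $t$.

A *class equilibrium* is a pair of strategies $\sigma_{t,v}(C)\in\Delta(A)$ and $\tau(D)\in\Delta(X)$, supported respectively on the maximizers of
$$v_a+\sum_DF_a(C,D)\,u(t,\tau(D))\qquad\text{and}\qquad\sum_t\pi(t)\,\ell_t(D)\,r(t,x).\tag{5}$$

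**Lemma 2.** *Every market has a class equilibrium. A class equilibrium is an equilibrium under every technology in the list.*

*Proof.* Regard each triple $(t,v,C)$ and each class $D$ as a player with the payoff in (5). This is a finite game, so it has a mixed Nash equilibrium. By (2) and (4), the conditions (5) are the best response conditions under each $M_i$. ∎

*Proof of Theorem 1(a).* Take a class equilibrium. Every active signal class $D$ is linked to an active notice class, so Lemma 1 gives $m_N(D)\le m_M(D)$. In particular $m_M(D)>0$. Starting from the reduced experiment under $M$, keep the report $D$ with probability $m_N(D)/m_M(D)$ and otherwise replace it by $\bot$. The result is the reduced experiment under $N$.

Now let $M$ be a channel whose notice $s_M$ lies in class $C$, and let $(\sigma,\tau)$ be any equilibrium under $M$. It suffices to extend $\sigma$ to a class equilibrium.

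Every other notice class has $\rho_M=0<\rho_N$ and is therefore inactive. Let the consumer play $\sigma$ on $C$ and maximize $v_a$ elsewhere. A signal class that misses $Y_M$ is inactive; assign it a prior-optimal ad. For every other class $D$, let $\tau(D)$ be the $m$-weighted average of $\tau(y)$ over $D\cap Y_M$. All these signals induce the same decision problem, so the average is optimal. Since $F(s_M,y)=m(y)G(C,D)$ for $y\in D\cap Y_M$, averaging leaves (2) unchanged, and $\sigma$ remains optimal. ∎

### 3.4 Every Other Change Backfires

We will build a market that measures the probability of any chosen active class. The first step shows that mixtures of optimizing consumers can single out one incentive vector from a finite set.

Let $W\subset Z$ be finite. Call $v\in\mathbb R^A$ *generic for $W$* if $v+z$ has a unique largest coordinate for each $z\in W$. Write $\chi_v(z)$ for the unit vector at that coordinate.

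**Lemma 3.** *Every map $W\to Z$ is a finite linear combination of maps $\chi_v$ with $v$ generic for $W$. The coefficients sum to zero.*

*Proof.* Fix $a\ne a'$. For $z,z'\in W$, write $z\preceq z'$ if $z-z'$ attains its maximum at both $a$ and $a'$. This relation is reflexive and transitive. It is also antisymmetric: if $z\preceq z'\preceq z$, then $z-z'$ is a constant vector in $Z$, and so is zero.

Fix $z'\in W$. Let $\eta>0$ be smaller than every nonzero gap between two coordinates of a vector $z-z'$ with $z\in W$. Choose $h\in(0,\eta)^A$ with distinct coordinates, largest at $a$ and second largest at $a'$. Obtain $h'$ by exchanging these two coordinates.

The vector $z-z'+h$ has a unique largest coordinate, namely the maximizer of $z-z'$ at which $h$ is largest. The same holds for $h'$. The two choices differ exactly when both $a$ and $a'$ maximize $z-z'$. Thus
$$\chi_{h-z'}(z)-\chi_{h'-z'}(z)=(e_a-e_{a'})\,\mathbf 1[z\preceq z'].$$
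By induction along the partial order, the span contains $(e_a-e_{a'})\mathbf 1[z=z']$ for every $z'$. As $a$, $a'$ and $z'$ vary, these maps span all maps $W\to Z$.

Finally, the coordinates of each $\chi_v(z)$ sum to one, so a combination with values in $Z$ has coefficients summing to zero. ∎

The next lemma makes the players carry out the refinement of Section 3.2 themselves. Rare *probe* types are arranged in layers. Layer $k$ leads the advertiser to reveal $\phi_k(y)$ through his choice of ad, and that choice in turn determines the behavior of layer $k+1$.

**Lemma 4.** *There are a finite set $T^\circ$ of probe types and a map $z:S\to Z$ with the following properties.*

*(i) The level sets of $z$ are the notice classes. Moreover, let $s\in C$ and $s'\in C'$. If $F(C,D)-F(C',D)$ has unequal coordinates at $a$ and $a'$ for some $D$, then so does $z(s)-z(s')$.*

*(ii) Take any finite set $\Theta$ of further types, with finitely supported values generic for $z(S)$. Take any full-support prior on $T^\circ\cup\Theta$, any finite decision problem $r':(T^\circ\cup\Theta)\times X'\to\mathbb R$, and any $\gamma>0$. There is a determinate market with these types, this prior and common ad preferences in which, under each $M_i$:*

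- *the probes follow strategies that depend only on the list of technologies;*
- *a consumer with type in $\Theta$ and value $v$ plays $\chi_v(z(s))$ at notice $s$;*
- *$V$ is within $\gamma$ of the gain that the signal yields in the problem $r'$.*

*Proof.* **Ads and consumers.** Let $X_k=\phi_k(Y)$. An ad is a tuple
$$x=(x_0,\dots,x_L,x')\in X_0\times\dots\times X_L\times X',$$
and every consumer values it at $u(x)=\sum_{k=0}^Lu_k(x_k)$. We choose the functions $u_k$ and finite sets $B_k$ of values inductively. Start with $z_{-1}\equiv0$ and $B_0=\{2e_a:a\in A\}$.

At stage $k$, put
$$z_k(s)=\sum_yF(s,y)\sum_{j\le k}u_j(\phi_j(y)).$$
The inner sum is constant on the cells of $\mathcal Q_k$, so $z_k$ is constant on the cells of $\mathcal P_{k+1}$. Choose $u_k$ to meet two requirements.

- For all $s,s',a,a'$: if $\sum_{y\in D}(F(s,y)-F(s',y))$ has unequal coordinates at $a$ and $a'$ for some $D\in\mathcal Q_k$, then so does $z_k(s)-z_k(s')$.
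- $\|u_k\|_\infty\le2^{-k-2}\min(1,\Delta_1,\dots,\Delta_k)$, where the margins $\Delta_j>0$ come from earlier stages.

The first requirement excludes finitely many hyperplanes of $\mathbb R^{X_k}$, so both can be met. A nonzero vector in $Z$ has two unequal coordinates. Hence the level sets of $z_k$ are exactly the cells of $\mathcal P_{k+1}$.

If $k<L$, use Lemma 3 to choose a finite set $B_{k+1}$ of values, generic for $z_k(S)$, such that the span of the maps $\chi_v$ contains every map $z_k(S)\to Z$. Let $\Delta_{k+1}>0$ be the smallest gap between the two largest coordinates of $v+z_k(s)$, over $v\in B_{k+1}$ and $s\in S$.

Set $z=z_L$, which proves (i). The probes are the pairs $(k,v)$ with $0\le k\le L$ and $v\in B_k$. Probe $(k,v)$ has value $v$. Its *intended strategy* is $s\mapsto\chi_v(z_{k-1}(s))$. Let $p_{k,v}(y)$ be the signal probability (1) under this strategy.

**The advertiser.** Fix $C\in\mathcal P_k$ and $a\in A$. The map $s\mapsto(e_a-\mathbf 1/|A|)\,\mathbf 1[s\in C]$ is a linear combination of the intended strategies of layer $k$, with coefficients summing to zero. By (1), the same combination of the numbers $p_{k,v}(y)$ equals $m(y)\sum_{s\in C}G_a(s,y)$. Collecting these combinations over $(C,a)$ gives vectors $c_{k,v}$ such that, for all $y\in Y$,
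$$\sum_{v\in B_k}c_{k,v}\,p_{k,v}(y)=m(y)\,\phi_k(y).$$
By the definition of $m$, we also have $\sum_{v\in B_0}p_{0,v}(y)=|A|\,m(y)$.

For $\omega>0$, set $r(t,x)=r'(t,x')+\sum_kr_k(t,x_k)$, where
$$\pi(t)\,r_k(t,x_k)=\omega\Big(2\sum_{v\in B_k}\mathbf 1[t=(k,v)]\;c_{k,v}\cdot x_k-\mathbf 1[t\text{ is in layer }0]\,\frac{\|x_k\|^2}{|A|}\Big).$$
If layers $0$ and $k$ play as intended, then however the other types behave,
$$\sum_t\pi(t)\Pr[y\mid t]\,r_k(t,x_k)=\omega\,m(y)\big(\|\phi_k(y)\|^2-\|x_k-\phi_k(y)\|^2\big).\tag{6}$$
The advertiser optimizes each coordinate of the ad separately, so he must then choose $x_k=\phi_k(y)$.

**Equilibrium.** Fix any equilibrium under any $M_i$. Since $|u|\le1/2$, layer $0$ plays as intended. Suppose that layers $0,\dots,k$ do. By (6), the advertiser chooses $x_j=\phi_j(y)$ for all $j\le k$. The consumer's payoff from $a$ at notice $s$ is therefore $v_a+z_k(s)_a$, plus a term independent of $a$, plus an error of absolute value at most $\sum_{j>k}\|u_j\|_\infty$.

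If $k<L$, the error is at most $\Delta_{k+1}/4$, so layer $k+1$ plays as intended. If $k=L$, the error is zero, so the types in $\Theta$ play $\chi_v(z(s))$. This determines the consumer's strategy.

Finally, gains add across the coordinates of the ad. By (6), coordinate $k$ contributes between $0$ and $\omega\,\mathrm{diam}(X_k)^2$. Taking $\omega$ small proves (ii). ∎

Every step of this argument is a strict comparison, and every signal occurs with positive probability. Off-path beliefs and equilibrium selection play no role.

*Proof of Theorem 1(b).* Let $C$ be an active notice class, and take $g=F(C,D_0)\neq0$ for some $D_0$. By Lemmas 3 and 4(i), we can write
$$g\,\mathbf 1[s\in C]=\sum_vc_v\,\chi_v(z(s)),\qquad\sum_vc_v=0 .$$
Rescale $g$ by a positive factor so that the positive and negative parts of $(c_v)$ each have total mass one. Use these two parts as the value distributions of two types, $C^+$ and $C^-$.

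In the market of Lemma 4, the behavior of these types is constant on classes. It differs between them by $g$ on $C$ and agrees elsewhere. Hence
$$\ell_{C^+}(D)-\ell_{C^-}(D)=g\cdot G(C,D).\tag{7}$$
By (3) and (4),
$$\sum_{y\in Y_i}\big|\Pr[y\mid C^+]-\Pr[y\mid C^-]\big|=\alpha_C\,\rho_i(C),\qquad\alpha_C=\sum_D|g\cdot F(C,D)|>0.\tag{8}$$

Give the probes total probability $\zeta$, and give each of $C^\pm$ probability $(1-\zeta)/2$. Let $X'=\{-1,1\}$. Set $\pi(C^\pm)\,r'(C^\pm,x')=\pm x'/\alpha_C$, and $r'=0$ on probes. Without a signal this problem yields payoff zero, so by (8) its gain is $\rho_i(C)$. Thus $|V_i-\rho_i(C)|\le\gamma$.

The strategies do not depend on $\zeta$. As $\zeta\to0$, the leakage $I_i$ therefore tends to $\sum_Dm_i(D)J(D)$, where
$$J(D)=\frac12\sum_{t\in\{C^+,C^-\}}\ell_t(D)\log\frac{2\ell_t(D)}{\ell_{C^+}(D)+\ell_{C^-}(D)},$$
and terms with $\ell_t(D)=0$ are zero. By strict convexity of $x\log x$, we have $J(D)\ge0$, with strict inequality exactly when (7) is nonzero. Every such $D$ is linked to $C$, and $D_0$ is one of them. By Lemma 1 the limit is $\beta\rho_i(C)$, for a constant $\beta>0$ independent of $i$.

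If $N$ is not a thinning of $M$, choose $C$ with $\rho_N(C)>\rho_M(C)$. For small $\zeta$ and $\gamma$, both $I$ and $V$ are strictly larger under $N$. ∎

## 4 Illustrations via an Example

This section uses a small market to show why technologies with notices must be considered. Let $A=\{0,1\}$, where $1$ means buying, and let two types be equally likely. Buying is worth $4$ to type 1 and $-c<0$ to type 0. Not buying is worth zero. The ads are drawn from this table.

| Ad | $u$ | $r$ on type 0 | $r$ on type 1 |
|---|---|---|---|
| good | $1$ | $-1$ | $1$ |
| plain | $0$ | $0$ | $0$ |
| bad | $-2$ | $1$ | $-4$ |

Type 1 always buys.

**Hidden coins.** Allow only the good and plain ads. Consider a channel whose two output distributions are at total variation distance $d>0$. If $d<c$, type 0 never buys, and $V=d/2$.

Suppose instead that $d>c$. If type 0 ever abstained, the advertiser would show the good ad on signals that favor a purchase and the plain ad on signals that favor abstention. Buying would then earn her $d-c>0$, a contradiction. So both types buy, and $I=V=0$.

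Thus every reduction of $d$ to a positive value backfires for a suitable $c$. This is the effect found by CLPR. The argument also applies to continuous signals, such as those of the Laplace and Gaussian mechanisms. It applies as well to erasing the true action with some probability and no warning. That technology has the same average channel as an announced sample, which is safe.

**Open coins.** Now let the consumer see the coin. With probability $\lambda$, the technology $R_\lambda$ tells her privately that she is "live" and reports her action. Otherwise it tells her that she is not, and reports a uniform bit. This is the forced response design of Boruch (1971). Its average channel is randomized response with $e^\epsilon=(1+\lambda)/(1-\lambda)$.

**Proposition 1.** *In any market with two actions and two ads, the largest equilibrium gain under $R_\lambda$ is nondecreasing in $\lambda$. Hence lowering $\lambda$ backfires in no such market.*

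*Proof.* Let $b(t)$ be the advertiser's payoff advantage from the first ad on type $t$. Let $q_t$ be the probability that type $t$ buys when live. Put $\mu=\mathbb E[b(t)]$ and $\nu=\mathbb E[b(t)(2q_t-1)]$. The probability-weighted advantages on the two signals are $(\mu\pm\lambda\nu)/2$, so
$$V=\tfrac12(\lambda|\nu|-|\mu|)^+ .$$
If $V>0$, raising $\lambda$ preserves the strict signs of both advantages. The consumer's problem after each notice does not involve $\lambda$. The same strategies therefore remain an equilibrium, with a larger gain. ∎

**A third ad.** The repair does not survive the addition of the bad ad. Take $c=2$ and $0<\lambda<1$, and let $p$ be the probability that type 0 abstains when live. The likelihood ratio of type 0 to type 1 on signal $0$ is $1+2\lambda p/(1-\lambda)$.

If this ratio is below $4$, the bad ad is not shown, and $p=1$. If it exceeds $4$, signal $0$ brings the bad ad and signal $1$ the good one. Then $p=0$, a contradiction. It follows that $\lambda p=\min\{\lambda,\,3(1-\lambda)/2\}$ in every equilibrium, and
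$$V=\frac{\lambda p}{2}=\min\Big\{\frac\lambda2,\ \frac{3(1-\lambda)}4\Big\}.$$
For $\epsilon>\ln4$, stronger privacy again helps the advertiser. The next section shows that no other use of notices can make a reduction of $\epsilon$ safe when the status quo is a channel, short of reducing it to zero.

## 5 Differential Privacy and Other Consequences

The proofs for this section appear in the Appendix.

### 5.1 Safe Replacements for a Channel

For a channel or experiment $E$, let $E_\lambda$ run $E$ with probability $\lambda$ and otherwise output a new symbol $\bot$.

**Theorem 2.** *Let $M$ be a non-silent channel, and let $N$ be a technology that safely replaces it. There is $\lambda\in[0,1]$ with the following properties.*

*(a) In every market, for every equilibrium experiment $E$ under $M$, some equilibrium experiment under $N$ is equivalent to $E_\lambda$.*

*(b) $\bar N$ is equivalent to $M_\lambda$. Hence $\delta_N(\epsilon)=\lambda\,\delta_M(\epsilon)$ for all $\epsilon\ge0$, and either $\epsilon(N)=\epsilon(M)$ or $\bar N$ is silent.*

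*(c) If $M$ discloses the action, then $N$ has a set of notices of probability $\lambda$ under which the signal discloses the action. The signal also reveals whether the notice belongs to this set.*

*Moreover, a channel safely replaces $M$ if and only if it is silent or equivalent to $M$.*

**Takeaway.** Starting from full disclosure, a safe technology exposes some consumers completely, with warning, and transmits nothing on average about the actions of the rest. Pure differential privacy is designed to rule out such exposure. The two requirements are compatible only when the average channel is silent.

### 5.2 The Size of the Reversal

Let $\mathrm{Cap}(N)$ be the Shannon capacity of a channel $N$. By data processing, $I\le\mathrm{Cap}(N)$ in every market.

**Theorem 3.** *Let $M$ and $N$ be inequivalent channels, and let $\gamma>0$. There is a determinate market with common ad preferences in which*
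$$I_M\le\gamma\qquad\text{and}\qquad I_N\ge\mathrm{Cap}(N)-\gamma .$$

**Theorem 4.** *For any list $M_1,\dots,M_n$, the closure of the set of gain vectors $(V_1,\dots,V_n)$ of determinate markets is*
$$\Big\{\sum_{C\text{ active}}f(C)\,\big(\rho_1(C),\dots,\rho_n(C)\big):f\ge0\Big\}.$$
*The closure is unchanged if we require common ad preferences. For pairwise inequivalent non-silent channels, it is all of $\mathbb R^n_{\ge0}$.*

**Takeaway.** An audit showing that the current channel leaks very little gives no bound on a different channel beyond its capacity. On any finite set of positive privacy levels, the advertiser's gain under randomized response can approximate any nonnegative function of $\epsilon$.

### 5.3 Consumers Who Only Want to Hide

The consumers in Lemma 4 have carefully chosen tastes over ads. For post-processing, and for the advertiser's gain, a simple wish to avoid being targeted is enough.

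**Theorem 5.** *Let the channel $N$ be a garbling of the channel $M$ that is neither silent nor equivalent to $M$. There is a market with $u=-r$, at most three types and four ads, in which every equilibrium under $N$ has a strictly larger gain $V$ than every equilibrium under $M$.*

**Takeaway.** Every post-processing that erases some but not all information helps the advertiser in some very small market of this kind.

## 6 Concluding Remarks

The guarantee of a differentially private channel holds however the consumer behaves, and nothing here weakens it. What fails in equilibrium is the comparison between two guarantees. With behavior fixed, garbling gives a rich order on channels. With behavior responding, that order collapses, and inequivalent non-silent channels are incomparable. Among general technologies, the order that remains is thinning.

A regulator who wants to compare channels must therefore assume something about the market. Proposition 1 shows that such assumptions, combined with a change in what the consumer is told, can restore monotonicity. It would be useful to characterize safety for other restricted classes of markets. Our model also leaves out endogenous prices and technologies that let consumers choose their own level of protection.

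## A Appendix

We first record how channels sit among the classes.

**Lemma 5.** *In any list of technologies:*

*(a) The notice of a non-silent channel lies in an active class.*

*(b) If $\lambda\in[0,1]$ and $\rho_j(C)=\lambda\rho_i(C)$ for all active $C$, then $\bar M_j$ is equivalent to $(\bar M_i)_\lambda$. In particular, two channels whose notices share a class are equivalent.*

*Proof.* (a) Let $s\in C$ be the notice, and choose $y\in D$ with $F(s,y)\ne0$. No other notice belongs to the technology of $y$, so $G(C,D)=G(s,y)\neq0$. By Lemma 1, $C$ is active.

(b) Apply (4) with $T=A$ and $\sigma_a\equiv e_a$. The resulting experiments are the average channels. Lemma 1 gives $m_j(D)=\lambda m_i(D)$ for all active $D$. Comparing the reduced experiments proves the claim. ∎

### Proof of Theorem 2

By Theorem 1, $N$ is a thinning of $M$. The class $C$ containing the notice of $M$ is active by Lemma 5(a). No other notice class can be active, since every other class has $\rho_M=0<\rho_N$. Put $\lambda=\rho_N(C)$. By Lemma 1, $m_N(D)=\lambda m_M(D)$ for every active $D$.

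(a) Extend the given equilibrium to a class equilibrium, as in the proof of Theorem 1(a). Under $N$, every active report of the reduced experiment has $\lambda$ times its probability under $M$. The experiment under $N$ is therefore equivalent to $E_\lambda$.

(b) The equivalence is Lemma 5(b). Garbling cannot increase a privacy profile, so equivalent channels have the same profile. The symbol $\bot$ contributes nothing to the profile when $\epsilon\ge0$, so $\delta_N=\lambda\delta_M$. If $\lambda>0$, the two profiles have the same zeros. If $\lambda=0$, then $\bar N$ is silent.

(c) Let $D_a$ be the class of the signal $a$ of $M$. These classes are distinct, and $F(C,D_a)=e_a-\mathbf 1/|A|$. So every notice $s\in C$ of $N$ satisfies
$$K(D_a\mid s,a)-K(D_a\mid s,a')=1\qquad\text{for all }a'\ne a.$$
Under such a notice, the signal lies in $D_a$ exactly when the action is $a$. These notices contribute $\lambda/|A|$ to $m_N(D_a)$, which is all of it. No other notice can therefore produce a signal in $D_a$.

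Finally, suppose that $N$ is a channel. Then $\lambda\in\{0,1\}$, and (b) shows that $N$ is silent or equivalent to $M$. Conversely, a silent channel leaks nothing and is safe. Equivalent channels induce the same distribution of posteriors from the uniform prior (Blackwell, 1951, 1953). They therefore give the same $m$-mass to each value of $\phi_0$. The coordinate of $\psi_0$ at a cell of $\mathcal Q_0$ is that mass times that value, so $\mathcal P_1=\mathcal P_0$. The two notices share a class, and each channel is a thinning of the other. ∎

### Proof of Theorem 3

By Lemma 5(b), the notices $s_M$ and $s_N$ form separate classes $C_M$ and $C_N$. Take $z$ from Lemma 4, and put $d=z(s_M)-z(s_N)$.

Suppose that $M(y\mid a)\ne M(y\mid a')$ for some $y$, and let $D$ be the class of $y$. Then $G(C_M,D)=G(s_M,y)$ has unequal coordinates at $a$ and $a'$, while $G(C_N,D)=0$. Lemmas 1 and 4(i) give $d_a\neq d_{a'}$. It follows that all maximizers of $d$ have the same output distribution under $M$.

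Let $\Theta\subseteq A$ be the support of a capacity-achieving input distribution for $N$. Give type $a\in\Theta$ the value $h^a-z(s_N)$. Here $h^a$ has distinct positive coordinates, is largest at $a$, and has all coordinates smaller than every nonzero gap between coordinates of $d$. These values are generic for $z(S)$.

In the market of Lemma 4, type $a$ maximizes $h^a$ under $N$, and so plays $a$. Under $M$ she maximizes $h^a+d$, and so plays a maximizer of $d$. All types in $\Theta$ therefore have the same signal distribution under $M$.

Give the probes total probability $\zeta$, and distribute the rest according to the capacity-achieving distribution. As $\zeta\to0$, continuity of mutual information gives $I_M\to0$ and $I_N\to\mathrm{Cap}(N)$. ∎

### Proof of Theorem 4

In a determinate market we may compute the gains from a class equilibrium. Let $x^\circ$ be a prior-optimal ad. By (4),
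$$V_i=\sum_Dm_i(D)\,\kappa(D),\qquad \kappa(D)=\max_x\sum_t\pi(t)\,\ell_t(D)\big(r(t,x)-r(t,x^\circ)\big).$$
Here $\kappa(D)\ge0$, and $\kappa(D)=0$ when $D$ is inactive. When $D$ is active, Lemma 1 shows that $(m_i(D))_i$ is a positive multiple of $(\rho_i(C))_i$ for some active $C$. So the gain vector lies in the stated cone, which is closed because it is finitely generated.

Conversely, fix $f\ge0$. Let $\Theta$ contain the types $C^\pm$ from the proof of Theorem 1(b), for every active $C$. Let $X'$ have one coordinate $x'_C\in\{-1,1\}$ for each such class, and set
$$\pi(C^\pm)\,r'(C^\pm,x')=\pm f(C)\,x'_C/\alpha_C,$$
with $r'=0$ on probes. By (8), the gain in $r'$ under $M_i$ is $\sum_Cf(C)\rho_i(C)$. Lemma 4 gives determinate markets with common ad preferences whose gain vectors approach this one.

For pairwise inequivalent non-silent channels, Lemma 5 places each notice in its own active class. The generators of the cone are then the unit vectors. ∎

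### Proof of Theorem 5

For a channel $K$, write $K_a=K(\cdot\mid a)$. For $\theta>0$, let
$$H_\theta(P,Q)=\sum_y\big(P(y)-\theta Q(y)\big)^+ .$$
Thus $H_1$ is total variation distance. Garbling cannot increase $H_\theta$. Also $H_\theta(P,Q)\ge(1-\theta)^+$, with equality when $P=Q$.

**A strict loss.** Some output of the garbling can arise from two signals $y,y'$ of $M$ whose likelihood vectors are not proportional. Otherwise the distribution of the signal of $M$, given that of $N$, would not depend on the action, and the channels would be equivalent. We can therefore choose actions $a,b$ and $\theta>0$ such that $M_b-\theta M_a$ is strictly positive at one of $y,y'$ and strictly negative at the other. The garbling causes cancellation, so
$$H_\theta(M_b,M_a)>H_\theta(N_b,N_a).\tag{9}$$

**Two payoff curves.** For $K\in\{M,N\}$ and $p\in[0,1]$, write $P_p=(1-p)K_a+pK_b$. We construct convex piecewise linear functions $\Phi_K(p)$ such that
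$$\Phi_M\ge\Phi_N,\quad\Phi_M(0)=\Phi_N(0),\quad\Phi_M(1)>\Phi_N(1),\quad\Phi_N\text{ is strictly increasing}.\tag{10}$$

*Case 1: some triple $(a,b,\theta)$ satisfies (9) with $N_a\ne N_b$.* Put
$$\Phi_K(p)=H_1(P_p,K_a)+H_\theta(P_p,K_a).$$
The first term equals $pH_1(K_b,K_a)$. The second is convex and minimized at $p=0$, so it is nondecreasing. Together with (9), this gives (10).

*Case 2: there is no such triple.* Then (9) supplies two actions, which we now name $a'$ and $b$, with $N_{a'}=N_b$ and $M_{a'}\ne M_b$. Since $N$ is not silent, there is an action $a$ with $d=H_1(N_a,N_b)>0$. Since Case 1 fails, $H_1(M_a,M_{a'})=H_1(N_a,N_{a'})=d$. Put
$$\Phi_K(p)=2H_1(P_p,K_a)+H_1(P_p,K_{a'}).$$
Then $\Phi_N(p)=(1+p)d$ and $\Phi_M(0)=d$, while $\Phi_M(1)\ge2d+H_1(M_b,M_{a'})>2d$. Again (10) holds.

Let $p_0<1$ be the largest number such that $\Phi_M=\Phi_N$ on $[0,p_0]$. By piecewise linearity, the right slope of $\Phi_M$ at $p_0$ exceeds that of $\Phi_N$. Choose $c$ strictly between the two slopes.

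**The market.** One type is committed to $a$. In Case 2 another is committed to $a'$. A further type $t^*$ has value $0$ for $a$ and $c/\pi(t^*)$ for $b$. The prior is uniform. Sufficiently negative values enforce the commitments and exclude all other actions for $t^*$. Let $p$ be the probability that $t^*$ plays $b$.

An ad is a pair of bits, one for each term of $\Phi_K$, and payoffs add across bits. Consider a term $\xi H_{\theta'}(P_p,K_{\hat a})$, and let $\hat t$ be the type committed to $\hat a$. Setting its bit to $1$ pays the advertiser $\xi/\pi(t^*)$ on $t^*$ and $-\xi\theta'/\pi(\hat t)$ on $\hat t$. All other payoffs from that bit are zero. His optimal expected payoff is then $\Phi_K(p)$. Set $u=-r$.

Up to a constant, the consumer's ex ante payoff is $cp$ minus the advertiser's payoff. Subtracting $cp$ from the advertiser's payoff leaves his best responses unchanged and makes the game zero-sum. In every equilibrium, therefore, $p$ minimizes $\Phi_K(p)-cp$.

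By convexity and the choice of $c$, all minimizers satisfy $p_M\le p_0<p_N$. Hence
$$\Phi_M(p_M)=\Phi_N(p_M)<\Phi_N(p_N).$$
The advertiser's payoff without a signal is the same under both channels, so his gain is strictly larger under $N$. ∎
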